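\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Population Privacy in Routing Games:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Published travel times carry information about where drivers come from and where they are going. Dong, Krichene, Bayen, and Sastry stated a differential privacy guarantee for this information when populations learn their routes by mirror descent from losses observed in Gaussian noise. We show that their theorem is false as printed, and remains false once its noise calibration is corrected, because the iterates remember the private parameter. We then give a short proof of a corrected theorem, valid for all of their distance generating functions. It uses one likelihood ratio and a union bound, and no composition theorem. With the previous iterate held fixed, as in their analysis, it gives their sensitivity constants and a smaller $\delta$. For the actual dynamics it adds one memory term. For projected gradient descent, we show that the original constants hold without this term.
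\end{abstract}

\section{Introduction}

Road networks are monitored more closely every year, and the measurements are fed back to the services that route drivers. Anyone who reads these measurements can try to infer how much traffic each service sends between each origin and destination.

Dong, Krichene, Bayen, and Sastry~\cite{DKBS} model this situation as a repeated routing game in which each population updates its routes by mirror descent. Their main result, \cite[Theorem~2]{DKBS}, asserts that the sequence of noisy path losses is differentially private with respect to the population masses, with explicit constants. The argument combines a sensitivity estimate with the Gaussian mechanism, an expectation form of privacy, adaptive composition and its iteration, and a lemma on exceptional events.

That theorem cannot be proved exactly as printed. Two defects are minor: a denominator $\sigma^2$ should be $\sigma$, and the Gaussian mechanism's restriction to small $\eps$ has been omitted. The third is substantive. The sensitivity estimate compares two updates that start from the \emph{same} iterate, whereas two populations with different masses hold different iterates after seeing the same losses.

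With the two minor defects corrected, our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} covers every distance generating function allowed in~\cite{DKBS}. If the two updates start from the same point, it gives the original conclusion with a better $\delta$. For mirror descent itself, it adds a memory term to the sensitivity. The whole proof is Lemma~\ref{lem:ratio}, Proposition~\ref{prop:sens}, and one further paragraph.
\item Theorem~\ref{thm:pgd} shows that projected gradient descent satisfies the original bound with no memory term, for all horizons and learning rates.
\item A two-link network shows that the memory term cannot be dropped in general.
\end{itemize}

Section~\ref{sec:dp} reviews related work and contains the probabilistic arguments. Sections~\ref{sec:game} and~\ref{sec:md} describe the game and bound the sensitivity of its dynamics. Section~\ref{sec:main} proves the privacy guarantees, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes.

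\section{Differential privacy}
\label{sec:dp}

\subsection{Previous work}

The closest work is~\cite{DKBS}, from which we take the model, the constants, the truncation of the noise, and the one-step estimate underlying Proposition~\ref{prop:sens}. We know of no other proof or correction of its main theorem.

Proving privacy through the tail of a log-likelihood ratio is standard, and Lemma~\ref{lem:ratio} applies the usual proof of the Gaussian mechanism~\cite[Appendix~A]{DR} to all rounds at once. The failure of the classical calibration for large $\eps$ is also known~\cite{BW}. Huang, Mitra, and Vaidya~\cite{HMV} measure the sensitivity of an iterative algorithm along a fixed sequence of observations, as we do. Vansover-Hager et al.~\cite{VSSK} show that mirror descent can amplify perturbations of its iterates exponentially.

Lemma~\ref{lem:squares} is in essence the Gaussian composition rule of Dong, Roth, and Su~\cite{DRS} (see also~\cite{ST}), followed by the chaining argument used for group privacy. We prove it directly. Proposition~\ref{prop:mono} resembles comparison principles for reflected processes, although we have not seen it stated. None of our proofs invokes a result from these references.

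\subsection{Theory}

\begin{definition}
\emph{Differential privacy}: A mechanism with output laws $(P_\theta)$ is $(\eps,\delta)$-differentially private if $P_\theta(B)\le e^{\eps}P_{\theta'}(B)+\delta$ for all measurable $B$ and all adjacent $\theta,\theta'$.
\end{definition}

We write $|\cdot|$ for the Euclidean norm. Throughout, $\delta_t\in(0,1)$ for $t=1,\dots,T$, and
\[
b_t=\sqrt{2\ln(1.25/\delta_t)},\qquad \eps=\sum_{t=1}^T\eps_t .
\]

Let $P$ and $P'$ be laws of a sequence $y=(y_1,\dots,y_T)$ in $\R^N$. Suppose that, given $y_1,\dots,y_{t-1}$, the vector $y_t$ has law $\Nc(m_t,\sigma^2\mathrm{Id})$ under $P$ and $\Nc(m_t',\sigma^2\mathrm{Id})$ under $P'$. Here $m_t$ and $m_t'$ are measurable functions of $y_1,\dots,y_{t-1}$. Put $v_t=(m_t-m_t')/\sigma$.

\begin{lemma}
\label{lem:ratio}
Let $\eps_t\in(0,1]$. If $|v_t|\le\eps_t/b_t$ for all $t$ with $P$-probability at least $1-\delta'$, then for every measurable $B$,
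\[
P(B)\le e^{\eps}P'(B)+\sum_t\delta_t+\delta' .
\]
\end{lemma}

\begin{proof}
Put $\xi_t=(y_t-m_t)/\sigma$. Dividing the densities gives
\[
L:=\ln\frac{dP}{dP'}=\sum_tL_t,\qquad L_t=\ip{v_t}{\xi_t}+\tfrac12|v_t|^2 .
\]
Since $P(B\cap\{L\le\eps\})\le e^\eps P'(B)$, it suffices to bound
\[
P(L>\eps)\le\delta'+\sum_tP\big(L_t>\eps_t,\ 0<|v_t|\le\eps_t/b_t\big).
\]
Under $P$, the vector $\xi_t$ is standard normal given the past. Let $Q$ be the standard normal upper tail. When $0<|v_t|\le\eps_t/b_t$, the conditional probability that $L_t>\eps_t$ is
\[
Q\Big(\frac{\eps_t}{|v_t|}-\frac{|v_t|}{2}\Big)\le Q(s),\qquad s=b_t-\frac1{2b_t}.
\]
If $s\ge0$, then $Q(s)\le\frac12e^{-s^2/2}\le\frac12e^{(1-b_t^2)/2}\le\delta_t$. If $s<0$, then $b_t^2<1/2$, so $\delta_t>0.9$. In that case $b_t>2/3$ gives $Q(s)\le Q(-1/12)<0.6<\delta_t$.
\end{proof}

This is the only fact about privacy that Theorem~\ref{thm:main} needs. The next lemma, used only for Theorem~\ref{thm:pgd}, lets the rounds share their budgets.

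\begin{lemma}
\label{lem:squares}
Let $\eps_t\in(0,1]$, and let $\kappa_t\ge0$ be constants with $\mu:=(\sum_t\kappa_t^2)^{1/2}\le\sum_t\eps_t/b_t$. If $|v_t|\le\kappa_t$ for all $t$ with $P$-probability at least $1-\delta'$, then $P(B)\le e^\eps P'(B)+\delta$ for every measurable $B$, where
\begin{equation}
\label{eq:delta}
\delta=\sum_{t=1}^T\exp\Big[\sum_{j>t}\eps_j\Big]\delta_t+\delta' .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde v_t=v_t1_{\{|v_t|\le\kappa_t\}}$, and let $\tilde L$ be $L$ with $\tilde v_t$ in place of $v_t$. Taking expectations under $P$,
\begin{align*}
P(B)-e^\eps P'(B)&=\E[1_B(1-e^{\eps-L})]\\
&\le\delta'+\E(1-e^{\eps-\tilde L})_+ .
\end{align*}
Take independent standard normals $\gamma_t$, independent of $y$, and set
\[
\rho_t=\sqrt{\kappa_t^2-|\tilde v_t|^2},\qquad
\Lambda=\tilde L+\sum_t\big(\rho_t\gamma_t+\tfrac12\rho_t^2\big).
\]
Given the past, round $t$ contributes a $\Nc(\kappa_t^2/2,\kappa_t^2)$ variable to $\Lambda$. Hence $\Lambda\sim\Nc(\mu^2/2,\mu^2)$. Also $\E[e^{-\Lambda}\mid y]=e^{-\tilde L}$, so Jensen's inequality gives
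\[
\E(1-e^{\eps-\tilde L})_+\le\E(1-e^{\eps-\Lambda})_+=\nu_\mu(C)-e^\eps\nu_0(C),
\]
where $\nu_r=\Nc(r,1)$ and $C=\{w:\mu w-\mu^2/2>\eps\}$. The equality holds because $\Lambda$ has the law of $\ln(d\nu_\mu/d\nu_0)$ under $\nu_\mu$.

Choose $0=r_0\le\dots\le r_T=\mu$ with $r_t-r_{t-1}\le\eps_t/b_t$. Lemma~\ref{lem:ratio} for a single round gives $\nu_{r_t}(C)\le e^{\eps_t}\nu_{r_{t-1}}(C)+\delta_t$. Chaining these $T$ inequalities finishes the proof.
\end{proof}

\section{The routing game}
\label{sec:game}

A directed graph has $I$ origin-destination pairs, joined by $N$ simple paths in total. A vector in $\R^N$ splits into $I$ blocks, one for each pair. Let $X\subset\R^N$ be the product of the probability simplices of the blocks. For $\alpha\in\R^I$, let $\alpha\circ x$ be $x$ with its $i$th block multiplied by $\alpha_i$.

Population $k\in\{1,\dots,K\}$ has a private mass vector $\theta_k\in[0,A_\theta]^I$ and chooses $x_k\in X$. With $H$ the edge-path incidence matrix, the edge flows and path losses are
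\[
\phi=H\sum_k\theta_k\circ x_k,\qquad \ell_p(\phi)=\sum_{e\in p}c_e(\phi_e).
\]
The edge costs $c_e$ are nonnegative, nondecreasing, and Lipschitz. Let $M$ bound $\|\ell\|_\infty$ over all admissible masses and choices.

\begin{definition}
The parameters $\theta$ and $\theta'$ are \emph{adjacent} if they agree except at one population $k$, where $\|\theta_k-\theta_k'\|_\infty\le c$.
\end{definition}

\begin{assumption}
\label{ass:norm}
The reference norm $\|\cdot\|$ on $\R^N$ is a sum of norms on the blocks, and $|x|\le\|x\|$.
\end{assumption}

The first condition is \cite[Assumption~4]{DKBS}, and it implies $\|\alpha\circ x\|\le\|\alpha\|_\infty\|x\|$. The second is a normalization that~\cite{DKBS} uses tacitly when passing to Euclidean sensitivity.

Fix any norm $\|\cdot\|_a$ on edge flows. As in~\cite{DKBS}, let
\[
A_x=\sup_{\|x\|\le1}\|Hx\|_a,\qquad A_\Delta=\sup_{x\in X}\|x\|,
\]
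and let $A_\ell$ be the Lipschitz constant of $\ell$ from $\|\cdot\|_a$ to $\|\cdot\|$.

\section{Mirror descent dynamics and their sensitivity}
\label{sec:md}

\subsection{Learning model}

The initial choices $x_k^{(1)}$ do not depend on $\theta$. In round $t=1,\dots,T$, everyone observes $y_t=\ell(\phi^{(t)})+Z_t$, where the $Z_t\sim\Nc(0,\sigma^2\mathrm{Id})$ are independent. Population $k$ then moves to
\begin{equation}
\label{eq:update}
x_k^{(t+1)}=\argmin_{x\in X}\ \eta_k^{(t)}\ip{\theta_k\circ y_t}{x}+D_k(x,u_k^{(t)}).
\end{equation}
Here $\eta_k^{(t)}>0$, the function $\psi_k$ is $C^1$ on $X$, and
\begin{align*}
D_k(x,u)&:=\psi_k(x)-\psi_k(u)-\ip{\nabla\psi_k(u)}{x-u}\\
&\ge\tfrac12\ell_{\psi_k}\|x-u\|^2
\end{align*}
for some $\ell_{\psi_k}>0$. Gradients are taken within the affine hull of $X$. We put $\eta_t=\max_k\eta_k^{(t)}$ and $\ell_\psi=\min_k\ell_{\psi_k}$.

We treat two choices of the centers $u_k^{(t)}\in X$ together.
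\begin{itemize}
\item \emph{Mirror descent}: $u_k^{(t)}=x_k^{(t)}$. This is the algorithm specified in~\cite{DKBS}.
\item \emph{Public centers}: $u_k^{(t)}$ is a measurable function of $y_1,\dots,y_t$ that does not depend on $\theta$. This is the case that the analysis in~\cite{DKBS} covers, since its Theorem~1 uses one center for both $\theta$ and $\theta'$.
\end{itemize}

Our numbering of rounds follows \cite[Section~IV-A]{DKBS}. The pseudocode there also has a round $0$. Such a round can be counted as one more observation and then discarded.

\subsection{Sensitivity along a fixed transcript}

Let $\Pi_k(z)$ be the minimizer of $\psi_k-\ip{z}{\cdot}$ on $X$. Then~\eqref{eq:update} reads
\[
x_k^{(t+1)}=\Pi_k(z_k^{(t)}),\quad
z_k^{(t)}=\nabla\psi_k(u_k^{(t)})-\eta_k^{(t)}\theta_k\circ y_t .
\]

\begin{definition}
\emph{Memory}: For public centers, $\omega\equiv0$. For mirror descent,
\[
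\omega(r)=\max_k\sup_{|z-z'|\le r}|\nabla\psi_k(\Pi_kz)-\nabla\psi_k(\Pi_kz')| .
\]
\end{definition}

The function $\omega$ is finite because $X$ is compact. Given $R>0$, define $q_0=0$ and
\begin{equation}
\label{eq:q}
\begin{aligned}
q_t&=\omega(q_{t-1})+c\,\eta_tR,\\
\Delta_t^\omega&=A_\ell A_x\big(cA_\Delta+A_\theta q_t/\ell_\psi\big).
\end{aligned}
\end{equation}

Fix adjacent $\theta,\theta'$ and feed the same sequence $y$ to~\eqref{eq:update} under both. Let $m_t$ and $m_t'$ be the resulting noiseless losses in round $t$. They are functions of $y_1,\dots,y_{t-1}$, and they are the conditional means of $y_t$ under $P_\theta$ and $P_{\theta'}$. Only one population behaves differently in the two runs. We drop its index and mark the second run with primes.

\begin{proposition}
\label{prop:sens}
If $|y_t|\le R$ for all $t$, then $|m_{t+1}-m_{t+1}'|\le\Delta_t^\omega$ for $0\le t<T$.
\end{proposition}

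\begin{proof}
Let $x=\Pi z$ and $x'=\Pi z'$. Adding their first-order optimality conditions gives
\begin{align*}
\ip{z-z'}{x-x'}&\ge\ip{\nabla\psi(x)-\nabla\psi(x')}{x-x'}\\
&\ge\ell_\psi\|x-x'\|^2,
\end{align*}
so $\|x-x'\|\le|z-z'|/\ell_\psi$.

By induction, $|z^{(t)}-z'^{(t)}|\le q_t$. Indeed, the gradient terms differ by at most $\omega(q_{t-1})$ and the loss terms by at most $c\,\eta_tR$. Therefore
\begin{equation}
\label{eq:x}
\|x^{(t+1)}-x'^{(t+1)}\|\le q_t/\ell_\psi ,
\end{equation}
which also holds for $t=0$. The identity $\theta\circ x-\theta'\circ x'=(\theta-\theta')\circ x+\theta'\circ(x-x')$ gives, in every round,
\begin{equation}
\label{eq:split}
|m_t-m_t'|\le A_\ell A_x\big(cA_\Delta+\|\theta'\circ(x^{(t)}-x'^{(t)})\|\big).
\end{equation}
Now combine~\eqref{eq:x}, \eqref{eq:split}, and $\|\theta'\|_\infty\le A_\theta$.
\end{proof}

\subsection{Projected gradient descent}

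Consider mirror descent with $\psi_k=\frac12|\cdot|^2$. Then $\Pi_k$ is the Euclidean projection onto $X$, so $\omega(r)\le r$ and
\begin{equation}
\label{eq:cum}
q_t\le cR\,(\eta_1+\dots+\eta_t).
\end{equation}
There is also a bound that does not grow with time.

\begin{proposition}
\label{prop:mono}
For projected gradient descent, $\|\theta'\circ(x^{(t)}-x'^{(t)})\|\le2cA_\Delta$ for every $y$ and $t$.
\end{proposition}

\begin{proof}
The blocks evolve separately, so consider one block, where the masses are scalars. We will bound $\max(\theta,\theta')\|x-x'\|$, so we may assume $\theta'=r\theta$ with $0\le r\le1$.

We claim that $d:=x'-rx$ is nonnegative in every round. This is true initially, and the entries of $d$ always sum to $1-r$. The next iterates are
\[
\bar x=(x-\eta\theta y_t-\lambda)_+,\qquad
\bar x'=(x'-\eta\theta'y_t-\lambda')_+,
\]
where the scalars $\lambda,\lambda'$ make the entries sum to one. We have
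\[
x'-\eta\theta'y_t-r\lambda=r(x-\eta\theta y_t-\lambda)+d .
\]
If $d\ge0$, the positive part of this vector lies between $r\bar x$ and $r\bar x+d$. Its entries therefore sum to at most one, which forces $\lambda'\le r\lambda$. Hence $\bar x'\ge r\bar x$, proving the claim.

Thus $x'=rx+(1-r)w$ for some $w$ in the simplex, and
\[
\theta(x-x')=(\theta-\theta')(x-w).
\]
The norm of this vector is at most $2c$ times the largest norm of a point in the simplex. These largest norms sum to $A_\Delta$ over the blocks.
\end{proof}

\section{Differential privacy of the routing game}
\label{sec:main}

Fix $a\ge\sigma\sqrt{2\ln2}$ and set
\begin{gather*}
R=\sqrt N(M+a),\qquad 1-\delta'=(1-2e^{-a^2/2\sigma^2})^{TN},\\
\Delta_t=cA_\ell A_x\big(A_\Delta+A_\theta\eta_tR/\ell_\psi\big).
\end{gather*}
The condition on $a$ makes the base of the power nonnegative, which the argument in~\cite{DKBS} also requires.

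In this notation, \cite[Theorem~2]{DKBS} asserts that under mirror descent the map $\theta\mapsto y$ is $(\eps,\delta)$-differentially private, with $\delta$ as in~\eqref{eq:delta}, whenever
\begin{equation}
\label{eq:printed}
\eps_t>b_t\Delta_t/\sigma^2\quad\text{for all }t.
\end{equation}
The Gaussian mechanism quoted there corresponds instead to
\begin{equation}
\label{eq:calib}
b_t\Delta_t/\sigma\le\eps_t\le1\quad\text{for all }t.
\end{equation}
For $\sigma\le1$ and $\eps_t\le1$, condition~\eqref{eq:printed} implies~\eqref{eq:calib}. We always take $\eps_t>0$.

\begin{theorem}
\label{thm:main}
Under mirror descent or public centers, suppose that $b_t\Delta_t^\omega/\sigma\le\eps_t\le1$ for $t=1,\dots,T$. Then $\theta\mapsto y$ is
\[
\Big(\sum_t\eps_t,\ \sum_t\delta_t+\delta'\Big)\text{-differentially private.}
\]
\end{theorem}

\begin{proof}
Fix adjacent $\theta,\theta'$. The $TN$ noise coordinates are independent, and each exceeds $a$ in absolute value with probability at most $2e^{-a^2/2\sigma^2}$. So $|y_t|\le R$ for all $t$ with $P_\theta$-probability at least $1-\delta'$. On this event, Proposition~\ref{prop:sens} gives $|v_{t+1}|\le\eps_t/b_t$ for $1\le t<T$, and
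\[
|v_1|\le\Delta_0^\omega/\sigma\le\Delta_T^\omega/\sigma\le\eps_T/b_T .
\]
Apply Lemma~\ref{lem:ratio} with the pairs $(\eps_t,\delta_t)$ shifted cyclically.
\end{proof}

For public centers, $\Delta_t^\omega=\Delta_t$. The hypothesis is then exactly~\eqref{eq:calib}, and the conclusion improves on~\eqref{eq:delta} by removing the exponential weights.

For mirror descent, the only change is the term $\omega(q_{t-1})$ in~\eqref{eq:q}. Whenever $\omega(r)\le r$, it suffices to replace $\eta_t$ by $\eta_1+\dots+\eta_t$ in $\Delta_t$. This includes entropic descent from an interior point: the proof then uses only interior gradients, and $\nabla\psi(\Pi z)$ is an orthogonal projection of $z$. For other $\psi_k$, the numbers $q_t$ may grow quickly, and we do not claim that they are optimal.

For projected gradient descent, the original constants need no change.

\begin{theorem}
\label{thm:pgd}
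Suppose every population runs mirror descent with $\psi_k=\frac12|\cdot|^2$, and that~\eqref{eq:calib} holds. Then $\theta\mapsto y$ is $(\eps,\delta)$-differentially private, with $\delta$ as in~\eqref{eq:delta}.
\end{theorem}

\begin{proof}
Put $A=cA_\ell A_xA_\Delta$ and $\beta=\min\{2A,\ \sum_{t=1}^T(\Delta_t-A)\}$. On the event used in the previous proof, \eqref{eq:x}--\eqref{eq:cum} and Proposition~\ref{prop:mono} give $\sigma|v_1|\le A$ and $\sigma|v_t|\le A+\beta$ for $t\ge2$. Moreover,
\begin{align*}
&(TA+\beta)^2-A^2-(T-1)(A+\beta)^2\\
&\qquad=T(T-1)A^2+2A\beta-(T-2)\beta^2\ge0,
\end{align*}
because $0\le\beta\le2A$ and $4(T-2)\le T(T-1)$. Hence Lemma~\ref{lem:squares} applies, with
\[
\mu\le\frac{TA+\beta}{\sigma}\le\sum_t\frac{\Delta_t}{\sigma}\le\sum_t\frac{\eps_t}{b_t}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:mono} and~\eqref{eq:split} also give $\sigma|v_t|\le3A$ on every transcript. By Lemma~\ref{lem:ratio}, projected gradient descent is therefore $(\eps,\sum_t\delta_t)$-differentially private whenever $3Ab_t/\sigma\le\eps_t\le1$, regardless of the learning rates and of $M$.

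\section{Counterexamples}
\label{sec:ex}

Both examples have one population, one origin-destination pair, parallel links, and Euclidean norms. Thus $A_x=A_\Delta=1$.

\subsection{The calibration}

Take $T=1$ and a single link with cost $u\mapsto u$, so that $y_1=\theta+Z_1$. Let $A_\theta=M=c$, $a=3\sigma$, and $\delta_1=1/4$, which gives $\delta<0.3$. For small $\eta_1$ we have $\Delta_1<2c$, so $\eps_1=2cb_1/\sigma^2$ satisfies~\eqref{eq:printed}.

The event $\{y_1\ge c\}$ has probability $1/2$ when $\theta=c$, and at most $e^{-c^2/2\sigma^2}$ when $\theta=0$. Privacy would therefore require
\[
\eps_1\ge c^2/(2\sigma^2)-\ln5 .
\]
This fails for $c=\sigma^{3/2}$ as $\sigma\to\infty$, where $\eps_1\to0$. So the denominator $\sigma^2$ is incorrect. It also fails for $\sigma=1$ as $c\to\infty$, so some upper restriction on $\eps_t$ is needed.

\subsection{The memory term}

We now take $\sigma=1$ and a constant learning rate, and satisfy both~\eqref{eq:printed} and~\eqref{eq:calib}. Let $n$ be a large integer. There are two links, each with cost $u\mapsto nu$. Describe $x\in X$ by $s=x_1-x_2\in[-1,1]$, and let
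\[
\psi(x)=h(s)=\tfrac12s^2+(n-1)(s-\tfrac12)_+^2 .
\]
This function is $C^1$, has bounded Bregman divergence, and is strongly convex on $X$ with $\ell_\psi=2$. Run mirror descent from $s_1=1$ with
\begin{gather*}
T=5n,\quad \eta_t=2/n,\quad c=n^{-9/4},\quad A_\theta=2,\\
A_\ell=n,\quad M=2n,\quad a=n,\quad \delta_t=n^{-2}.
\end{gather*}
Then $\Delta_t=cn(1+6\sqrt2)<10n^{-5/4}$, so we may take $\eps_t=10n^{-5/4}b_t$. As $n\to\infty$, both $\eps$ and the $\delta$ of~\eqref{eq:delta} tend to zero. Nevertheless, we will distinguish the adjacent masses $\theta=1$ and $\theta=1+c$ with error probability tending to zero.

The observer can compute
\[
w_t=\frac{(y_t)_1-(y_t)_2}{n}=\theta s_t+\zeta_t,\qquad W_t=\sum_{j\le t}w_j ,
\]
where the $\zeta_t\sim\Nc(0,2/n^2)$ are independent. The derivative $g=h'$ increases from $g(-1)=-1$ to $g(1)=n$. It satisfies $g(s)\ge s$, with equality for $s\le1/2$. Put $e_t=(1-\theta^2)s_t-\theta\zeta_t$. The update~\eqref{eq:update} is
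\begin{equation}
\label{eq:g}
g(s_{t+1})=g(s_t)-\theta w_t=g(s_t)-s_t+e_t ,
\end{equation}
provided the right side lies in $[-1,n]$.

For either mass, $\max_t|e_t|\le1/4$ with probability tending to one. Work on this event. If $s_t>1/2$, the right side of~\eqref{eq:g} lies in $[-1/4,\,g(s_t)-1/4]$. If $s_t\le1/2$, it equals $e_t$, and so $s_{t+1}\le1/4$. Hence~\eqref{eq:g} holds in every round, and $g(s_t)$ drops by at least $1/4$ per round until $s_t\le1/2$, which then persists. In particular, for $t>4n$,
\[
s_t=g(s_t)=n-\theta W_{t-1},
\]
and consequently
\[
W_t=n/\theta+(\theta-1/\theta)s_t+\zeta_t .
\]

Let $\bar W$ be the average of $W_t$ over $4n<t\le5n$. It equals $n/\theta$, plus a term of size at most $2c$, plus the average of the corresponding $\zeta_t$. This last average has standard deviation $\sqrt2\,n^{-3/2}$. The two values of $n/\theta$ differ by $nc/(1+c)\sim n^{-5/4}$, which dominates both errors.

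Let $B$ be the event that $\bar W$ exceeds the midpoint of these two values. Then
\[
P_1(B)\to1,\qquad P_{1+c}(B)\to0 .
\]
This contradicts $(\eps,\delta)$-privacy with $\eps,\delta\to0$. Multiplying $\Delta_t$ by a universal constant would not avoid the contradiction.

An unreleased round $0$ does not avoid it either. The constants $\Delta_1,\dots,\Delta_T$ do not involve $\eta_0$, and for fixed $n$ the transcript converges almost surely to the one above as $\eta_0\to0$.

\section{Conclusion}
\label{sec:concl}

Once the observations are fixed, the populations evolve separately and deterministically, and privacy reduces to a tail bound on one Gaussian likelihood ratio. This gives a short proof of a corrected form of the theorem in~\cite{DKBS}, and it shows where the memory of the iterates enters. That memory invalidates the original bound for general mirror descent. For projected gradient descent, a monotonicity property of the simplex keeps it bounded, and the original constants hold under the corrected calibration.

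\end{document}
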